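\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\step}{\rightharpoonup}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\snk}{snk}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Minimizing monoidal functional dependencies\\ four at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Monoidal functional dependencies (MFDs), introduced by Vychodil, are
implications between multisets of attributes. Their logic lacks the closures
on which the classical constructions of minimum covers rest. Over a fixed
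finite set of attributes, we give an exact formula for the least number of
MFDs equivalent to a given theory. A finite theory has this least size if and
only if no set of at most four of its formulas can be replaced by a smaller
set, and four cannot be lowered to three. For finite theories, the least size
is computable in polynomial time with an oracle for entailment, comparing it
with a given number is EXPSPACE-complete, and attaining it may force doubly
exponential multiplicities. If the semantics is restricted to the product
t-norm, entailment is polynomial while minimization is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}
Constraints in a database with similarities may require that tuples which are
close on some attributes be close on others. Vychodil~\cite{Vy} formalized such
constraints as \emph{monoidal functional dependencies} (MFDs). They are written
like ordinary functional dependencies (FDs), but degrees of similarity are
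aggregated by an operation which need not be idempotent. Both sides of an MFD
are therefore multisets of attributes.

Each constraint has to be checked on pairs of tuples, so it is desirable to
have few of them. Discarding redundant formulas does not suffice. None of
$p \I pq_1,\ldots,p \I pq_n$ follows from the others, yet together they say
the same as $p \I pq_1\cdots q_n$. We ask: \emph{how many MFDs does a theory
need, and can one always reach this number by simplifying a bounded number of
formulas at a time?}

For FDs the answers are classical. The number is that of the pseudo-closed sets
of Guigues and Duquenne~\cite{GD}, and Maier~\cite{Ma} showed that it is reached
by deleting redundant formulas and merging pairs of formulas. These results use
closures of attribute sets and the rule of additivity. As observed
in~\cite{Vy}, MFDs have neither: $p \I q$ and $p \I r$ do not entail
$p \I qr$. On the other hand, MFDs allow simplifications of a new kind. In
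\begin{align}
  \{\,q^5r \I s,\quad zs \I zsq,\quad zs \I zr\,\},
  \label{eqn:ex}
\end{align}
the last two formulas can be replaced by $zs \I zrq^6$, although the
multiplicity $6$ does not occur in~\eqref{eqn:ex} and no smaller exponent works.

We answer both parts of the question for the logic of~\cite{Vy}. Throughout,
the set of attributes is finite, no auxiliary attributes may be added, and the
size to be minimized is the number of formulas. The least size is a sum over
the classes of provably equivalent multisets. Each class contributes the number
of its \emph{exits} and, unless weaker formulas already connect it, the larger
of the numbers of its \emph{sinks} and \emph{sources}
(Theorem~\ref{th:size}). The sinks correspond to pseudo-closed sets. The other
two counts account for the missing additivity. We deduce that every finite
theory which is not of the least size can be shortened by replacing at most
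four formulas, and that four may be needed (Theorem~\ref{th:four}).

Section~\ref{sec:prelim} fixes notation. The size formula is proved in
Section~\ref{sec:size} and the local test in Section~\ref{sec:local}.
Section~\ref{sec:comp} reduces minimization of finite theories to entailment
and bounds the multiplicities it requires. Section~\ref{sec:fixed} shows that
no such polynomial reduction exists for the product t-norm unless
$\mathrm{P}=\mathrm{NP}$, and it treats the dependencies true in a given
relation. Earlier results are discussed in Section~\ref{sec:rel} and remaining
questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Let $R$ be a finite set of attributes. A \emph{multiset} is a vector
$A \in \mathbb{N}^R$. We write $AB$ for the sum, $A^n$ for the $n$-fold sum,
$\top$ for the zero vector, $\subseteq$ for the pointwise order, and $\supp A$
for $\{p;\, A(p)>0\}$. Attributes and sets of attributes are identified with
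their characteristic vectors. An MFD, or \emph{formula}, is an expression
$A \I B$ with \emph{antecedent} $A$ and \emph{consequent} $B$.
A \emph{theory} is a set of formulas.

Formulas are interpreted in commutative partially ordered monoids
$\langle L,\leq,\otimes,1\rangle$ whose greatest element is $1$. An evaluation
$e\colon R \to L$ extends multiplicatively to multisets and satisfies $A \I B$
if $e(A) \leq e(B)$. By~\cite[Theorem~3]{Vy}, entailment over all these
structures coincides with provability $\vdash$ from the axioms $AB \I B$ by the
rule ``from $A \I B$ and $BC \I D$ infer $AC \I D$''. Provable implications
can be composed and multiplied side by side, which we do without comment.

A \emph{reduction by $\Gamma$} is a finite, possibly empty, sequence of
consecutive steps $EG \step FG$, where $E \I F \in \Gamma$ and $G$ is
a multiset. By~\cite[Theorem~8]{Vy},
\begin{align}
  \Gamma \vdash A \I B \quad\text{iff}\quad
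  \text{some reduction by $\Gamma$ leads from $A$ to some $B' \supseteq B$.}
  \label{eqn:red}
\end{align}
Thus entailment from finite theories is the coverability problem for Petri
nets. It is EXPSPACE-hard by Lipton~\cite{Li}. By Rackoff~\cite{Ra}, it is in
EXPSPACE, and a positive instance of length $\ell$ is witnessed by a reduction
with at most $2^{2^{\mathrm{poly}(\ell)}}$ steps. Multiplicities in input
theories are written in unary.

Two theories are \emph{equivalent} if they prove the same formulas.
A \emph{base} of $\Gamma$ is a theory equivalent to $\Gamma$, and
a \emph{minimum base} is one of the least cardinality. A theory is
\emph{non-redundant} if none of its formulas is provable from the others.

\section{Bases: Structure and Size}\label{sec:size}
Fix a theory, finite or infinite, and let $T$ be the set of all formulas it
proves. Write $A \succeq B$ if $A \I B \in T$. This is a preorder compatible
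with multiplication. Its equivalence classes are called \emph{classes}, and
they are partially ordered by $\succeq$. This order is well founded: by
Dickson's lemma, any infinite sequence of multisets has terms
$A_i \subseteq A_j$ with $i<j$, and then $A_j \succeq A_i$.

For a class $K$ and $\Delta \subseteq T$, let $\Delta_K$ consist of the formulas
of $\Delta$ with antecedent in $K$, and let $\Delta_{<K}$ consist of those with
antecedent in a class strictly below $K$. Take any $A \in K$ and put
\begin{align*}
  S &= \{p \in R;\, A \succeq Ap\}, &
  D_K &= \{Y;\, A \succeq Y\}, \\
  I_K &= \{Y \in D_K;\, YS^n \in K \text{ for some } n\}, &
  O_K &= D_K \setminus I_K.
\end{align*}
These sets depend only on $K$. The set $S$ consists of the attributes which
members of $K$ can produce without losing anything. Since $A \succeq AS^n$ for
all $n$, each of the sets $K \subseteq I_K \subseteq D_K$ is closed under
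multiplication by $S$.

A formula in $T_K$ is \emph{inner} if its consequent lies in $I_K$, and
\emph{outer} otherwise. This splits $\Delta_K$ into $\Delta_K^\inn$ and
$\Delta_K^\out$. The next lemma restricts the contexts in which these formulas
can be applied.

\begin{lemma}\label{le:step}
Let $EG \step FG$ be a step, using $E \I F$, of a reduction by $T$ which starts
in $K$. Then $E \I F \in T_{<K} \cup T_K$. If $E \in K$, then
$G \subseteq S^n$ for some $n$. If in addition $FG \in K$, then $E \I F$ is
inner.
\end{lemma}
\begin{proof}
Let the reduction start with $A$. Then $A \succeq EG \succeq E$, which is the
first claim. If $E \in K$, then $E \succeq EG \succeq Ep$ for each
$p \in \supp G$, so $\supp G \subseteq S$. If also $FG \in K$, then
$A \succeq FS^n \succeq FG \succeq A$, so $F \in I_K$.
\end{proof}

For $\Sigma \subseteq T$, write $X \to_\Sigma Y$ if $\Sigma \vdash X \I Y$, and
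write $X \lto_\Sigma Y$ if $XS^n \to_\Sigma Y$ for some $n$. Both relations are
reflexive and transitive. We say that $\Sigma$ \emph{connects} $K$ if
$X \to_\Sigma Y$ for all $X,Y \in K$. Furthermore,
\begin{itemize}
\item $\mathcal{E} \subseteq K$ is a \emph{sink set} for $\Sigma$ if every
  $X \in K$ satisfies $X \to_\Sigma E$ for some $E \in \mathcal{E}$;
\item $\mathcal{F} \subseteq I_K$ is a \emph{source set} for $\Sigma$ if every
  $Y \in I_K$ satisfies $F \lto_\Sigma Y$ for some $F \in \mathcal{F}$;
\item $\mathcal{H} \subseteq O_K$ is an \emph{exit set} for $\Sigma$ if every
  $Y \in O_K$ satisfies $H \lto_\Sigma Y$ for some $H \in \mathcal{H} \cup K$.
\end{itemize}
When $\Sigma$ is not mentioned, it is $T_{<K}$. For this choice, let $\snk(K)$,
$\src(K)$, and $\ext(K)$ be the least cardinalities, possibly $\aleph_0$, of
a sink set, a source set, and an exit set. Define
\begin{align*}
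  \mu(K) =
  \begin{cases}
    \ext(K), & \text{if $T_{<K}$ connects $K$}, \\
    \ext(K) + \max\{\snk(K),\src(K)\}, & \text{otherwise.}
  \end{cases}
\end{align*}

\begin{example}
For $\{p \I q,\, p \I r\}$, the class $K=\{p\}$ is connected and its least exit
set is $\{q,r\}$, so $\mu(K)=2$. For the theory~\eqref{eqn:ex}, the class $K$
of $zs$ consists of all $zsq^i$ and $zrq^{5+i}$ with $i \geq 0$, and
$S=\{q\}$. The formula $zs \I zr$ is inner even though $zr \notin K$. Here
$T_{<K}$ does not connect $K$, $\{zs\}$ is a sink set, $\{zr\}$ is a source
set, and $\emptyset$ is an exit set. Hence $\mu(K)=1$.
\end{example}

The following criterion shows that the sets $\Delta^\inn_K$ and
$\Delta^\out_K$, over all classes $K$, can be chosen independently of one
another.

\begin{theorem}[characterization of bases]\label{th:base}
A theory $\Delta \subseteq T$ is a base of $T$ iff, for every class $K$,
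\begin{itemize}
\item[\rm (i)] $T_{<K} \cup \Delta^\inn_K$ connects $K$, and
\item[\rm (ii)] the consequents of $\Delta^\out_K$ form an exit set.
\end{itemize}
In that case $\Delta_{<K}$ is equivalent to $T_{<K}$ for every $K$.
\end{theorem}
\begin{proof}
Let $\Delta$ be a base. The last claim follows from~\eqref{eqn:red} and
Lemma~\ref{le:step} applied to the classes below $K$. If $X,Y \in K$, then
a reduction by $\Delta$ witnessing $X \I Y$ stays in $K$. By
Lemma~\ref{le:step}, it uses only $\Delta_{<K} \cup \Delta^\inn_K$.
This proves~(i).

For (ii), take $A \in K$, $Y \in O_K$, and a reduction by $\Delta$ witnessing
$A \I Y$. If it does not use $\Delta_K$, then $A \to Y$. Otherwise, let
$E \I F$ be the last formula of $\Delta_K$ it uses. Lemma~\ref{le:step} gives
$F \lto Y$. Either $E \I F$ is outer, or $FS^n \in K$ for some $n$ and
$FS^n \lto Y$. In each case the requirement on $Y$ is met.

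Conversely, assume (i) and (ii). We show by well-founded induction that
$\Delta$ proves all of $T_K$, so suppose that it proves all of $T_{<K}$. Let
$X \in K$ and $Y \in D_K$. If $YS^n \in K$ for some $n$, then $\Delta$ proves
$X \I YS^n$ by (i), and hence $X \I Y$. Otherwise (ii) gives $HS^n \to Y$,
where either $H \in K$ or $E \I H \in \Delta^\out_K$ for some $E$. In the first
case, $\Delta$ proves $X \I HS^n$ by~(i). In the second, it proves $X \I ES^n$
by~(i), and then again $X \I HS^n$. Thus $\Delta \vdash X \I Y$.
\end{proof}

It remains to find how many formulas are needed for (i). The next two lemmas
give the lower and the upper bound. They are stated for an arbitrary $\Sigma$
because Section~\ref{sec:local} needs this generality.

\begin{lemma}\label{le:nec}
Let $\Sigma \subseteq T$, and let $\Theta \subseteq T^\inn_K$ be non-empty. If
$\Sigma \cup \Theta$ connects $K$, then the antecedents of $\Theta$ form a sink
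set for $\Sigma$ and the consequents of $\Theta$ form a source set for $\Sigma$.
\end{lemma}
\begin{proof}
Fix $E_0 \I F_0 \in \Theta$ and $n$ with $F_0S^n \in K$. For $X \in K$, take
a reduction by $\Sigma \cup \Theta$ witnessing $X \I E_0$. If it avoids
$\Theta$, then $X \to_\Sigma E_0$. Otherwise $X \to_\Sigma E$, where $E \I F$ is
the first formula of $\Theta$ it uses.

For $Y \in I_K$, the theory $\Sigma \cup \Theta$ proves $F_0S^n \I YS^m$ for
large $m$, and so it proves $F_0S^n \I Y$. Take a witnessing reduction. If it
avoids $\Theta$, then $F_0 \lto_\Sigma Y$. Otherwise Lemma~\ref{le:step} gives
$F \lto_\Sigma Y$, where $E \I F$ is the last formula of $\Theta$ it uses.
\end{proof}

For the upper bound, we join sinks to sources as in the strong connectivity
augmentation of Eswaran and Tarjan~\cite{ET}. Each new formula also produces
a surplus of $S$, so no further formulas are needed to reach the infinitely
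many members that $K$ may have.

\begin{lemma}\label{le:suf}
Let $\mathcal{E}$ be a finite sink set and $\mathcal{F}$ a finite source set
for $\Sigma \subseteq T$. Let $N \geq 1$ be so large that
\begin{align}
  F \lto_\Sigma E \quad\text{implies}\quad FS^{N-1} \to_\Sigma E
  \qquad (E \in \mathcal{E},\ F \in \mathcal{F}).
  \label{eqn:N}
\end{align}
Then there is a set $\Theta \subseteq T^\inn_K$ of at most
$\max\{|\mathcal{E}|,|\mathcal{F}|\}$ formulas $E \I FS^N$, with
$E \in \mathcal{E}$ and $F \in \mathcal{F}$, such that $\Sigma \cup \Theta$
connects $K$.
\end{lemma}
\begin{proof}
On the disjoint union of $\mathcal{F}$ and $\mathcal{E}$, draw an \emph{old} arc
from $F \in \mathcal{F}$ to $E \in \mathcal{E}$ whenever $F \lto_\Sigma E$.
Each $E$ has an incoming arc because $\mathcal{F}$ is a source set. Each $F$ has
an outgoing arc because some $FS^n$ lies in $K$ and $\mathcal{E}$ is a sink set.

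Choose an inclusion-maximal matching $(F_1,E_1),\ldots,(F_k,E_k)$ of old arcs,
and close it to a cycle by \emph{new} arcs from $E_i$ to $F_{i+1}$, with
indices modulo $k$. By maximality, every unmatched $F$ has an old arc into the
cycle and every unmatched $E$ has an old arc from the cycle. Pair unmatched
$E$'s with unmatched $F$'s for as long as possible, adding a new arc from $E$ to
$F$ for each pair. Add a new arc from each remaining $E$ to $F_1$, and from
$E_1$ to each remaining $F$. The graph is now strongly connected and has
$\max\{|\mathcal{E}|,|\mathcal{F}|\}$ new arcs. Let $\Theta$ contain
$E \I FS^N$ for each new arc from $E$ to $F$. Since $FS^N \in I_K$, we have
$\Theta \subseteq T^\inn_K$.

We now argue in $\Sigma \cup \Theta$. A new arc from $E$ to $F$ followed by an
old arc from $F$ to $E'$ gives $E \I FS^N$ and, by~\eqref{eqn:N},
$FS^N \I E'S$. Following walks of positive length, we obtain $E \I E'S$ for all
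$E,E' \in \mathcal{E}$, including $E=E'$. By iteration, $E \I E'S^n$ is
provable for every $n$.

Finally, let $X,Y \in K$. Choose $E \in \mathcal{E}$, $F \in \mathcal{F}$, and
$n$ with $X \to_\Sigma E$ and $FS^n \to_\Sigma Y$. Some new arc enters $F$, say
from $E'$. Then $X \I E$, $E \I E'S^n$, $E'S^n \I FS^{N+n}$, and
$FS^{N+n} \I Y$ are all provable, and so is $X \I Y$.
\end{proof}

\begin{theorem}[size of minimum bases]\label{th:size}
Every base $\Delta$ of $T$ satisfies $|\Delta_K| \geq \mu(K)$ for all classes
$K$, and some base satisfies all these inequalities with equality. Hence
a minimum base has exactly $\sum_K \mu(K)$ formulas.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:base}\,(ii), $|\Delta^\out_K| \geq \ext(K)$. If $T_{<K}$ does
not connect $K$, then $\Delta^\inn_K \neq \emptyset$ by (i), and
Lemma~\ref{le:nec} gives $|\Delta^\inn_K| \geq \max\{\snk(K),\src(K)\}$.

To attain the bound, put $\Delta_K = T_K$ if $\mu(K)=\aleph_0$. Otherwise, fix
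$A \in K$ and take the formulas $A \I H$ with $H$ in a least exit set. If
$T_{<K}$ does not connect $K$, add the formulas which Lemma~\ref{le:suf}
provides for a least sink set and a least source set. By
Theorem~\ref{th:base}, the union over all $K$ is a base.
\end{proof}

\begin{remark}
In view of~\eqref{eqn:red}, Theorem~\ref{th:size} also gives the least number
of transitions of a Petri net which has the same places as a given net and the
same coverability relation on all pairs of markings.
\end{remark}

\section{A Local Test of Minimality}\label{sec:local}
We next show that an excess of formulas can always be seen in a small part of
a base. The starting point is that sink, source, and exit sets can be pruned to
the least size. In the lemma, lists may contain repetitions.

\begin{lemma}\label{le:prune}
A list whose entries form a sink set has a sublist of at most $\snk(K)$ entries
which form a sink set. The same holds for source sets with $\src(K)$ and for
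exit sets with $\ext(K)$.
\end{lemma}
\begin{proof}
For each member $E$ of a least sink set, choose an entry $E'$ with $E \to E'$.
The chosen entries form a sink set by transitivity. For each member $F$ of
a least source set, choose an entry $F'$ with $F' \lto F$, and argue in the
same way. For each member $H$ of a least exit set, choose an entry $H'$ with
$H' \lto H$, unless some $H' \in K$ has this property.
\end{proof}

Call a base $\Delta$ \emph{$k$-reducible} if there are $\Theta \subseteq \Delta$
and a theory $\Theta'$ with $|\Theta'| < |\Theta| \leq k$ such that
$(\Delta \setminus \Theta) \cup \Theta'$ is a base.

\begin{theorem}[local test]\label{th:four}
A finite base is minimum iff it is not $4$-reducible. There is a finite base
which is neither minimum nor $3$-reducible.
\end{theorem}
\begin{proof}
A finite $4$-reducible base is clearly not minimum. Let $\Delta$ be a finite
base which is not minimum. By Theorem~\ref{th:size}, $|\Delta_K| > \mu(K)$ for
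some $K$. If $|\Delta^\out_K| > \ext(K)$, then an outer formula can be deleted,
by Lemma~\ref{le:prune} and Theorem~\ref{th:base}. If $T_{<K}$ connects $K$ and
$\Delta^\inn_K \neq \emptyset$, then an inner formula can be deleted. In the
remaining case,
\[
  |\Delta^\inn_K| > \max\{\snk(K),\src(K)\}.
\]
Write $E_\varphi \I F_\varphi$ for a formula $\varphi$. By Lemmas~\ref{le:nec}
and~\ref{le:prune}, the antecedents of a proper subset of $\Delta^\inn_K$ form
a sink set, and the consequents of a proper subset form a source set. Hence
there are $\varphi \neq \varphi'$ and $\psi \neq \psi'$ in $\Delta^\inn_K$ with
\begin{align}
  E_\varphi \to E_{\varphi'} \qquad\text{and}\qquad F_{\psi'} \lto F_\psi.
  \label{eqn:pairs}
\end{align}
Put $\Theta = \{\varphi,\varphi',\psi,\psi'\}$ and
$\Sigma = T_{<K} \cup (\Delta^\inn_K \setminus \Theta)$. By Lemma~\ref{le:nec},
the antecedents and the consequents of $\Theta$ form a sink set and a source
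set for $\Sigma$. By~\eqref{eqn:pairs}, so do the antecedents of
$\Theta \setminus \{\varphi\}$ and the consequents of
$\Theta \setminus \{\psi\}$. Lemma~\ref{le:suf} yields a set $\Theta'$ of at
most $|\Theta|-1$ inner formulas such that $\Sigma \cup \Theta'$ connects $K$.
By Theorem~\ref{th:base}, $(\Delta \setminus \Theta) \cup \Theta'$ is a base.

For the second claim, let $\Gamma$ consist of the nine formulas
\begin{gather}
  p_1 \I p_2,\quad p_2 \I p_3,\quad p_4 \I p_5,\quad p_5 \I p_6,\quad
  p_2 \I p_5, \label{eqn:five} \\
  zp_3 \I zp_1,\quad zp_7 \I zp_2,\quad zp_6 \I zp_4,\quad zp_5 \I zp_7.
  \label{eqn:four}
\end{gather}
Then $K=\{zp_1,\ldots,zp_7\}$ is a class with $S=\emptyset$, and $\Gamma_{<K}$
is~\eqref{eqn:five}. The formulas $zp_3 \I zp_4$, $zp_6 \I zp_7$, and
$zp_7 \I zp_1$ complete~\eqref{eqn:five} to a cycle through $K$. They can
therefore replace~\eqref{eqn:four}, and $\Gamma$ is not minimum.

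If $\Gamma$ were $3$-reducible, some base $\Delta$ with at most eight formulas
would contain a formula $\varphi$ from~\eqref{eqn:four}. For each $p_i \I p_j$
in~\eqref{eqn:five}, the only $X$ with $p_i \succeq X \succeq p_j$ are $p_i$
and $p_j$. So a witnessing reduction has a step $p_i \step p_j$, and $\Delta$
contains all of~\eqref{eqn:five}.

For $\Sigma = T_{<K} \cup \{\varphi\}$, the relations $\to_\Sigma$ and
$\lto_\Sigma$ on $K=I_K$ both equal reachability in the graph on
$\{1,\ldots,7\}$ given by~\eqref{eqn:five} and $\varphi$. This graph has the
following strong components.
\begin{center}
\begin{tabular}{lll}
  $\varphi$ is $zp_3 \I zp_1$: & no arc enters & $\{1,2,3\}$, $\{4\}$, $\{7\}$; \\
  $\varphi$ is $zp_7 \I zp_2$: & no arc enters & $\{1\}$, $\{4\}$, $\{7\}$; \\
  $\varphi$ is $zp_6 \I zp_4$: & no arc leaves & $\{3\}$, $\{4,5,6\}$, $\{7\}$; \\
  $\varphi$ is $zp_5 \I zp_7$: & no arc leaves & $\{3\}$, $\{6\}$, $\{7\}$.
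\end{tabular}
\end{center}
Thus $\Sigma$ does not connect $K$, and either every source set or every sink
set for $\Sigma$ has at least three members. By Lemma~\ref{le:nec},
$|\Delta^\inn_K \setminus \{\varphi\}| \geq 3$. Hence $|\Delta| \geq 5+1+3$,
a contradiction.
\end{proof}

\section{Computational Issues}\label{sec:comp}
The definition of $\mu(K)$ refers to infinite sets. Nevertheless, it can be
evaluated by comparing the sides of the formulas in any finite base. As
in~\cite{Vy}, a theory is \emph{non-contracting} if $E \subseteq F$ for all its
formulas $E \I F$.

\begin{theorem}\label{th:alg}
Let $\Gamma$ be a finite theory of length $\ell$ with $n$ formulas. In
polynomial time, with $O(n^2+n|R|)$ entailment queries, one can compute a list
of formulas containing a symbolic exponent $N$ which is a minimum base of\/
$\Gamma$ for all $N \geq 2^{2^{\mathrm{poly}(\ell)}}$. If\/ $\Gamma$ is
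non-contracting, then a minimum base is computable in polynomial time without
queries.
\end{theorem}
\begin{proof}
Delete redundant formulas one by one. By the first paragraph of the proof of
Theorem~\ref{th:four}, we then have $|\Gamma^\out_K| = \ext(K)$ for every $K$,
and $\Gamma^\inn_K = \emptyset$ whenever $T_{<K}$ connects $K$. Compare the
antecedents pairwise to find the non-empty sets $\Gamma_K$ and the corresponding
sets $\Gamma_{<K}$. For each such $K$, fix an antecedent $A \in K$ and find $S$
by the queries $\Gamma \vdash A \I Ap$.

In a reduction, all uses of $\top \I S$ can be moved to the beginning. Therefore
\begin{align}
  X \lto_\Sigma Y \quad\text{iff}\quad \Sigma \cup \{\top \I S\} \vdash X \I Y.
  \label{eqn:query}
\end{align}
A formula $E \I F \in \Gamma_K$ is inner iff $F \lto_\Gamma A$, which takes one
query. Since $\Gamma_{<K}$ is equivalent to $T_{<K}$, each test of $\to$ or
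$\lto$ takes one query as well.

If $\Gamma^\inn_K \neq \emptyset$, list its antecedents and its consequents.
They form a sink set and a source set by Lemma~\ref{le:nec}. Repeatedly delete
an antecedent $E$ if $E \to E'$ for another remaining entry $E'$, and
a consequent $F$ if $F' \lto F$ for another remaining entry $F'$. By
Lemma~\ref{le:prune}, we end with a sink set of size $\snk(K)$ and a source set
of size $\src(K)$. Replace $\Gamma^\inn_K$ by the formulas constructed in
Lemma~\ref{le:suf}; the choice of arcs there does not depend on $N$. By
Theorems~\ref{th:base} and~\ref{th:size}, doing this for all $K$ gives a minimum
base as soon as~\eqref{eqn:N} holds. Rackoff's bound limits the number of uses
of $\top \I S$ needed in~\eqref{eqn:query}, which gives the stated range of $N$.

If $\Gamma$ is non-contracting, then so are all queried theories, and the
queries take polynomial time by~\cite[Theorem~9 and Remark~5]{Vy}. Let $E$ be
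an antecedent and $F$ a consequent of $\Gamma_K$. Then $F \in K$, and
a reduction witnessing $F \I E$ leads to some $FG \supseteq E$. Since
$F \succeq FG$, we have $\supp G \subseteq S$. Thus $E \subseteq FS^m$, where
$m$ is the largest multiplicity in $\Gamma$, and $N=m+1$
satisfies~\eqref{eqn:N}.
\end{proof}

Conversely, minimization is at least as hard as entailment.

\begin{theorem}\label{th:expspace}
Deciding whether a given finite theory has a base with at most a given number
of formulas is EXPSPACE-complete.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th:alg}. For hardness, take
$\Gamma = \{E_i \I F_i;\, 1 \leq i \leq n\}$ with $n \geq 1$ and a formula
$A \I B$. With new attributes $f_i,g_i,u,v$, let $\Gamma'$ consist of
\[
  f_iE_i \I g_iF_i \ \ (1 \leq i \leq n), \qquad
  u \I uf_1\cdots f_n, \qquad uvA \I B.
\]
No step creates $u$ or $v$, and no step creates $f_i$ in the absence of $u$. So
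the $n+2$ antecedents lie in distinct classes. A non-redundant theory with this
property is a minimum base, because a formula in a class with $\mu(K)=0$ could
be deleted by Theorem~\ref{th:base}.

Each of the first $n+1$ formulas is the only one creating some attribute, so it
does not follow from the others. The last formula follows from the others iff
$\Gamma \vdash A \I B$. In one direction, erase the new attributes from
a reduction. In the other, first produce enough copies of each $f_i$. Hence
$\Gamma'$ has a base with at most $n+1$ formulas iff $\Gamma \vdash A \I B$.
\end{proof}

The doubly exponential bound in Theorem~\ref{th:alg} cannot be avoided by
choosing another minimum base. We use the following result of Mayr and
Meyer~\cite[Section~6]{MM}. There is a constant $\kappa$ such that for each
$n \geq 1$ there is a set $\mathcal{P}_n$ of $O(n)$ equations between non-empty
multisets with at most $\kappa$ elements, involving distinct attributes
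$s,f,c,b$, with this property: the multisets which are congruent to $sc$
modulo $\mathcal{P}_n$ and contain $s$ or $f$ are exactly $sc$ and
$fcb^{2^{2^n}}$.

\begin{theorem}\label{th:big}
For each $n \geq 1$ there is a theory of $O(n)$ formulas of bounded length such
that every minimum base of it contains a multiplicity of at least
$2^{2^n}/\kappa$.
\end{theorem}
\begin{proof}
Take new attributes $a,k,m,m',u,z$. Let $\Sigma$ contain $kE \I F$ and
$kF \I E$ for each equation $E=F$ in $\mathcal{P}_n$, together with
\[
  a \I scm, \qquad fm \I fm', \qquad scm' \I z.
\]
Put $\Gamma = \Sigma \cup \{uz \I uzk,\ uz \I ua\}$. By induction and the
property of $\mathcal{P}_n$, every multiset obtained from $uz$ by a reduction
has one of the forms
\begin{align}
  uk^jz, \qquad uk^ja, \qquad uk^jmW, \qquad uk^jm'W,
  \label{eqn:forms}
\end{align}
where $W$ is congruent to $sc$. Let $K$ be the class of $uz$. All its members
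contain $u$, so no antecedent of $\Sigma$ lies in $K$. For large $j$ we have
$\Sigma \vdash ak^j \I zk$, by passing from $sc$ to $fcb^{2^{2^n}}$ and back.
Then $\Sigma \cup \{uz \I uak^j\}$ is a base, and so $\mu(K) \leq 1$.

Let $\Delta$ be a minimum base. Then $|\Delta_K| \leq 1$ by
Theorem~\ref{th:size}. Since $\Delta_{<K}$ is equivalent to
$\Gamma_{<K} \subseteq \Sigma$, Lemma~\ref{le:step} shows that
$\Sigma \cup \Delta_K$ proves $uz \I ua$ and $uz \I uzk$. No formula of $\Sigma$
applies to $uz$, and no proper part of $uz$ lies in $K$. Hence
$\Delta_K = \{uz \I F\}$ for some $F$. As $\Sigma$ never creates $a$, the
multiset $F$ contains $a$. By~\eqref{eqn:forms}, $F \subseteq uak^{F(k)}$.

A reduction by $\Sigma \cup \Delta_K$ witnessing $uz \I uzk$ starts with
$uz \step F$ and must then recreate $z$ using $\Sigma$ alone. On the way it
applies $fm \I fm'$, and at that moment it holds $2^{2^n}$ copies of $b$. Each
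step which creates $b$ creates at most $\kappa$ copies and consumes one $k$,
while $\Sigma$ never creates $k$. Therefore $F(k) \geq 2^{2^n}/\kappa$.
\end{proof}

\section{Fixed Scores and Relational Data}\label{sec:fixed}
The preceding results concern equivalence over all structures of scores.
A particular database uses one structure. The running example of~\cite{Vy} uses
the product t-norm, that is, $[0,1]$ with multiplication. We write
$\models_\Pi$ for entailment over this structure alone, and call two theories
\emph{$\Pi$-equivalent} if they have the same models in it.

A set $Z \subseteq R$ is \emph{closed} for $\Gamma$ if $\supp E \subseteq Z$
implies $\supp F \subseteq Z$ for all $E \I F \in \Gamma$. This says that the
characteristic function of $Z$ is a model, so $\Pi$-equivalent theories have
the same closed sets. Let $C_\Gamma(Z) \subseteq \mathbb{R}^R$ be the convex
cone generated by the unit vectors and by the vectors $E-F$ with
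$E \I F \in \Gamma$ and $\supp E \subseteq Z$. The standard facts on cones used
below are in~\cite{Sch}.

\begin{lemma}\label{le:prod}
Let $\Gamma$ be finite and let $Z$ be the least closed set containing
$\supp A$. Then $\Gamma \models_\Pi A \I B$ iff $\supp B \subseteq Z$ and
$A-B \in C_\Gamma(Z)$. In particular, $\models_\Pi$ is decidable in polynomial
time.
\end{lemma}
\begin{proof}
Assume both conditions, and let $e$ be a model. We may suppose $e(A)>0$, so $e$
is positive on $Z$. Put $w=-\log e$ on $Z$ and $w=0$ elsewhere. As a linear
functional, $w$ is non-negative on the generators of $C_\Gamma(Z)$, and hence on
$A-B$. This means $e(A) \leq e(B)$.

If the first condition fails, the characteristic function of $Z$ is
a countermodel. If only the second fails, Farkas' lemma gives $w$ which is
non-negative on $C_\Gamma(Z)$ and negative on $A-B$. Then $e=\exp(-w)$ on $Z$,
with $e=0$ elsewhere, is a countermodel. The last claim follows by linear
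programming.
\end{proof}

Although entailment has become easy, minimization has not.

\begin{theorem}\label{th:np}
Deciding whether a given finite theory is $\Pi$-equivalent to a theory with at
most a given number of formulas is NP-hard, even if all multiplicities in the
input are at most $1$.
\end{theorem}
\begin{proof}
We reduce from vertex cover~\cite{Ka}. Take a non-empty simple graph without
isolated vertices, with vertex set $V$ and edge set $H$. Use attributes $p_v$
for $v \in V$ and $a_h,b_h$ for $h \in H$. Put $P=\prod_v p_v$,
$A=\prod_h a_h$, and $B_v=\prod_{h \ni v} b_h$. Let $A_h$ be $A$ with $a_h$
replaced by $b_h$. The theory $\Gamma$ consists of
\[
  p_vB_v \I P \quad (v \in V), \qquad\qquad
  p_vA \I p_vA_h \quad (v \in h \in H).
\]
Call a set of attributes \emph{full} if it contains $\supp A$ and some $p_v$,
and call a formula full if the support of its antecedent is full. The least
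closed superset of a full set is $R$. That of a non-full set is non-full, and
a non-full set which includes no $\supp(p_vB_v)$ is closed. We show that the
least size of a $\Pi$-equivalent theory is $|V|+|H|+\tau$, where $\tau$ is the
least size of a vertex cover.

Given a vertex cover $U$, keep all formulas $p_vB_v \I P$. For each edge $h$,
keep one formula $p_vA \I p_vA_h$, choosing $v \notin U$ if possible. Add
$p_vA \I P$ for each $v \in U$; these formulas follow from $\Gamma$ by
Lemma~\ref{le:prod}. In the new theory, a closed set containing $\supp(p_vA)$
contains $\supp P$, directly if $v \in U$ and through $B_v$ if $v \notin U$.
Hence it is $R$. Every vector $a_h-b_h$ is still a generator of the cone for
$R$, so the omitted formulas follow by Lemma~\ref{le:prod}. The new theory has
$|V|+|H|+|U|$ formulas.

Conversely, let a finite $\Delta$ be $\Pi$-equivalent to $\Gamma$. We find three
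disjoint groups of formulas in it. First, $\supp(p_vB_v)$ is not closed but all
its proper subsets are. So it is the support of an antecedent in $\Delta$. This
gives $|V|$ non-full formulas.

Second, fix $h \in H$. Let $w(p_v)=1$ for all $v$, $w(b_g)=|V|$ for all $g$,
$w(a_h)=|V|$, and $w(a_g)=|V|+1$ for $g \neq h$. Then $w$ vanishes on $a_h-b_h$
and is positive on all other generators of $C_\Gamma(R)$. By
Lemma~\ref{le:prod}, $a_h-b_h \in C_\Delta(R) \subseteq C_\Gamma(R)$. Hence some
non-zero generator of $C_\Delta(R)$ is annihilated by $w$. It comes from
a formula $\rho_h = (E \I F) \in \Delta$ such that $E-F$ is a positive multiple
of $a_h-b_h$. This formula is full by Lemma~\ref{le:prod}, because $w$ is
positive on all generators of $C_\Gamma(Z)$ when $Z$ is not full. This gives
$|H|$ further formulas.

The third group consists of the remaining full formulas. Let $U$ be the set of
all $v$ such that some antecedent in this group contains $p_v$ and no other
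attribute of $P$. Then $|\Delta| \geq |V|+|H|+|U|$, and it suffices to show that
$U$ is a vertex cover.

Suppose that an edge $h$ misses $U$. Since $\rho_h$ is full, we can choose
$v \in h$ such that the antecedent of $\rho_h$ contains an attribute of $P$
other than $p_v$. Put
\[
  X = \{p_v\} \cup \supp A \cup \{b_g;\, g \neq h\},
\]
and consider $E \I F \in \Delta$ with $\supp E \subseteq X$. If the formula is
not full, then $\supp E$ is closed, because $b_h \notin X$. If it is full, then
it is $\rho_g$ for some $g \neq h$, because $v \notin U$. In both cases
$\supp F \subseteq X$. Thus $X$ is closed, full, and different from $R$, which
is impossible.
\end{proof}

We turn to bases of data, whose extraction is the first open problem listed
in~\cite{Vy}. A finite relation $\mathbf{r}$ with similarities gives one
evaluation for each pair of tuples, assigning to $p$ the similarity of their
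values of $p$. Let $T(\mathbf{r})$ be the set of formulas satisfied by all these
evaluations. Bases are again meant with respect to $\vdash$, so
Theorem~\ref{th:size} gives the least size of a base of $T(\mathbf{r})$. The
next theorem determines in two cases whether this size is finite.

\begin{theorem}\label{th:data}
\begin{itemize}
\item[\rm (i)] If the structure of scores is finite, then $T(\mathbf{r})$ has
  a finite minimum base, computable from the structure and $\mathbf{r}$.
\item[\rm (ii)] For the product t-norm and positive similarities, let $W$ be
  the convex cone generated by the vectors $-\log e$, where $e$ ranges over the
  evaluations given by $\mathbf{r}$. Then $T(\mathbf{r})$ has a finite base iff
  $W$ is generated by finitely many rational vectors.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If there are $k$ scores, then $p^k \I p^{k+1}$ holds for every $p$. These
formulas make each multiset equivalent to its truncation at $k$. Together with
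the members of $T(\mathbf{r})$ whose multiplicities are at most $k$, they form
a finite base. Apply Theorem~\ref{th:alg}.

(ii) We have $A \I B \in T(\mathbf{r})$ iff $A-B$ lies in the dual cone $W^*$.
Let $\Delta$ be a finite base. Then $C_\Delta(R) \subseteq W^*$, and
by~\eqref{eqn:red} every integer point of $W^*$ lies in $C_\Delta(R)$. Since
$W^*$ contains the non-negative orthant, its rational points are dense in it.
As $C_\Delta(R)$ is closed, $W^*=C_\Delta(R)$. So $W^*$ is a rational
polyhedral cone, and so is $W$.

Conversely, let the rows of an integer matrix $M$ generate $W$. By Gordan's
lemma, the non-negative integer solutions $(A,B,y)$ of $M(A-B)=y$ form
a finitely generated monoid. The formulas $A \I B$ of its generators form
a base, since provable formulas can be multiplied.
\end{proof}

\begin{example}
The four-tuple relation in~\cite[Example~1]{Vy} has no finite base. Its cone $W$
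is generated by six vectors whose coordinates are positive rational multiples
of the distances in area, location, and price. The distances in area are
non-zero integers. The distances in location are $\sqrt{d}/10$ for
\[
  d = 80917,\ 1045817,\ 55970,\ 544954,\ 26353,\ 707005,
\]
and none of these numbers is a square. So none of the six vectors spans
a rational ray. Since $W$ is pointed, one of them spans an extreme ray, and
every generating set has a non-zero member on that ray.
\end{example}

\section{Related Work}\label{sec:rel}
The closest results on dependencies are those of Maier~\cite{Ma} and of Guigues
and Duquenne~\cite{GD}; see Wild~\cite{Wi} for a survey. Grouping formulas by
equivalent antecedents is Maier's idea, and the relation $\to$ is the
counterpart of his direct determination. Vychodil~\cite{Vy2} extended Maier's
method to graded attribute implications with globalization. In all these
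settings additivity holds, so a consequent can be enlarged to the closure of
its antecedent and only antecedents have to be counted. For MFDs, consequents
have to be counted as well. This is why~\eqref{eqn:pairs} involves two pairs of
formulas where Maier's test involves one.

For formulas $p \I q$ between single attributes, a minimum base is a transitive
reduction in the sense of Aho, Garey, and Ullman~\cite{AGU}. The term
$\max\{\snk,\src\}$ and the choice of arcs in Lemma~\ref{le:suf} come from the
theorem of Eswaran and Tarjan~\cite{ET} on finite graphs. Here a class may be
infinite and one formula acts in infinitely many contexts. These differences
are handled by using $\to$ for sinks but $\lto$ for sources, and by the
factor $S^N$.

For symmetric rewriting of multisets, the analogous problem concerns generators
of binomial ideals. Charalambous, Thoma, and Vladoiu describe the generating
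sets of least cardinality for lattice ideals~\cite{CTV1}, which correspond to
cancellative congruences. For arbitrary binomial ideals, they identify the
classes of fibers in which generators occur~\cite{CTV2}. Their well-founded
order of classes and their use of the non-negative part of a lattice parallel
our classes and the set $S$. The preorders treated here are directed, include
weakening, and need not be cancellative.

The bounds for entailment are due to Lipton~\cite{Li} and Rackoff~\cite{Ra},
and the counter behind Theorem~\ref{th:big} is due to Mayr and Meyer~\cite{MM}.
Theorem~\ref{th:data}\,(i) makes no claim of efficiency. Even for ordinary FDs,
Babin~\cite{Ba} shows that a minimum cover cannot be computed from a relation in
output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion and Open Problems}\label{sec:concl}
Over a fixed finite set of attributes, the least number of MFDs in a base is
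given by an exact formula, despite the absence of closures. Any finite theory
reaches this number through replacements of at most four formulas at a time,
and computing the number reduces in polynomial time to entailment. For the
product t-norm, no such reduction exists unless $\mathrm{P}=\mathrm{NP}$.

The following questions are left open:
\begin{itemize}
\item For which fixed structures of scores does minimization reduce in
  polynomial time to entailment?
\item How many additional formulas are needed if the multiplicities in a base
  must be polynomial in the length of the given theory?
\item Is the least number of formulas computable when a base may use auxiliary
  attributes and only its consequences over $R$ are prescribed?
\end{itemize}

\end{document}
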